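# Exact rates and constants for adaptive regression with negatively super-additive dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equispaced regression with negatively super-additive dependent (NSD) noise having a finite moment of order $\gamma\in(1,2]$. The minimax squared $L^2$ risk over a Besov ball $B^s_{p,q}$ with $s>1/p$ is shown to have exact order $n^{-2s/(2s+1)}+n^{-2(\gamma-1)/\gamma}$. One wavelet thresholding procedure attains this order without knowledge of the ball or of the noise law. This removes the logarithmic factors, the boundedness assumption and the covariance condition from the theorems of Yu, Liu, Liu and Liu (2019). For finite variance we also find the exact minimax constant on Sobolev balls. It equals Pinsker's constant up to a critical smoothness $s_*\in[3/2,8/5)$ and is strictly larger beyond it. No rate-adaptive estimator attains Pinsker's constant at any smoothness $s>1/2$.

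## 1. Introduction

Consider observations
$$Y_m=g(x_m)+\varepsilon_m,\qquad x_m=m/n,\quad m=1,\dots,n,\tag{1.1}$$
where $g$ is an unknown function on $[0,1]$ and the errors are centred and identically distributed.

For independent Gaussian noise, the minimax squared $L^2$ risk over a Besov ball of smoothness $s$ has order $n^{-2s/(2s+1)}$, and thresholding reaches this order adaptively (Donoho and Johnstone, 1995, 1998; Birgé and Massart, 2001). On Sobolev balls the asymptotic constant is known (Pinsker, 1980; Nussbaum, 1985), and in white noise it too can be reached adaptively (Efromovich and Pinsker, 1984).

For heavy tails, Averkamp and Houdré (2005) obtained the Gaussian rate under symmetric independent noise, using non-adaptive thresholds. Brown et al. (2008) gave an adaptive estimator for i.i.d. noise whose density is smooth and positive at its median, with a logarithmic loss when $p<2$. Li and Neykov (2026) treated finite variance for i.i.d. random-design data and a known function class. The dependence considered here is defined as follows.

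**Definition 1.1** (Hu, 2000). A function $\phi$ on $\mathbb R^n$ is super-additive if $\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$ for all $x,y$. A random vector $X$ is NSD if $E\phi(X)\le E\phi(X^*)$ for all such $\phi$ for which the expectations exist. Here $X^*$ has independent coordinates and the same marginals as $X$.

**Definition 1.2** (cf. Liu, 2009). A vector $X$ is extended negatively dependent (END) with constant $K\ge1$ if
$$E\prod_m f_m(X_m)\le K\prod_m Ef_m(X_m)\tag{1.2}$$
whenever the functions $f_m\ge0$ are all nondecreasing or all nonincreasing.

The products in (1.2) are super-additive, so NSD implies END with $K=1$. The choice $\phi(x)=x_mx_{m'}$ shows that distinct NSD coordinates have nonpositive covariance. Conversely, a Gaussian vector with nonpositive off-diagonal covariances is NSD (Joag-Dev and Proschan, 1983; Christofides and Vaggelatou, 2004).

The closest earlier work is Yu et al. (2019). They assume NSD noise with known variance and
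$$\sum_{m':\,|m-m'|\ge u}|\operatorname{Cov}(\varepsilon_m,\varepsilon_{m'})|\to0\qquad(u\to\infty).\tag{1.3}$$
Their Theorem 2.2 gives the rate $(\log n/n)^{2s/(2s+1)}$ for term-by-term thresholding. Their Theorem 2.3 concerns bounded noise and a block estimator whose coarsest level depends on $s$. It gives $n^{-2s/(2s+1)}$ for $p\ge2$, with an extra factor $(\log n)^{(2-p)/(p(2s+1))}$ for $p<2$.

We obtain the rate $n^{-2s/(2s+1)}$ adaptively for every $p\ge1$, for END noise and without (1.3). The moment needed has order $(2s+1)/(s+1)<2$, and this order cannot be lowered. We then determine the exact minimax constant on Sobolev balls, where NSD noise turns out to be harder than independent noise.

Section 2 describes the estimator and states the theorems, and Section 3 evaluates the constants. Section 4 contains the lemmas, and Section 5 proves the theorems.

## 2. Main results

### 2.1. Background

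Let $\mathcal E_n(\gamma,\sigma,K)$ be the set of laws on $\mathbb R^n$ that satisfy (1.2) and have identical centred marginals with $E|\varepsilon_1|^\gamma\le\sigma^\gamma$. Let $\mathcal N_n(\sigma)$ consist of the NSD laws in $\mathcal E_n(2,\sigma,1)$. For an estimator $\check g$, a function class $\mathcal G$ and a noise class $\mathcal E$, put
$$R_n(\check g;\mathcal G,\mathcal E)=\sup_{g\in\mathcal G}\ \sup_{\operatorname{Law}(\varepsilon)\in\mathcal E}E\|\check g-g\|_2^2 .$$
We write $\rho_n=n^{-2s/(2s+1)}$, $x^\pm=\max(\pm x,0)$ and $I_m=((m-1)/n,m/n]$. For a function $u$, the step function $\bar u$ equals $u(x_m)$ on $I_m$. Constants $c,C$ may depend on the basis and on the parameters of the classes, but not on $n$, $g$ or the noise law.

Fix an orthonormal wavelet basis of $L^2[0,1]$ of class $C^r$ with $r\ge1$ vanishing moments (Cohen et al., 1993). Denote its scaling functions by $\psi_{i_0-1,j}$ and its wavelets by $\psi_{ij}$, $i\ge i_0$. Level $i$ has $N_i=2^{\max(i,i_0)}$ functions. Within a level the supports have length at most $C2^{-i}$ and bounded overlap, and
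$$|\psi_{ij}|\le C2^{i/2},\qquad|\psi'_{ij}|\le C2^{3i/2}.\tag{2.1}$$
With $\beta_i=(\langle g,\psi_{ij}\rangle)_j$, the ball $B^s_{p,q}(M)$ is defined by
$$\|\beta_{i_0-1}\|_p+\Big\|\big(2^{i(s+1/2-1/p)}\|\beta_i\|_p\big)_{i\ge i_0}\Big\|_q\le M .$$
For $1/p<s<r$ this norm is equivalent to the usual Besov norm on $[0,1]$, and the ball is bounded in a Hölder space of positive exponent.

Put $w_N(d)=d\log(eN/d)$, with $w_N(0)=0$. This function is increasing and concave on $[0,N]$. Let $i_1$ be the largest integer with $2^{i_1}\le n/\log^3n$, and set
$$h(y)=(1+e^{-y})^{-1},\qquad\Phi(z)=\min\{(3z-1)^+,1\},\qquad\mathcal T=n^{-1/2}\mathbb Z\cap[-\log n,\log n].$$
The estimator is built in three steps.

*Step 1.* For $t\in\mathcal T$ and $i_0-1\le i\le i_1$, compute $\hat\beta^t_{ij}=\sum_m h(Y_m-t)\int_{I_m}\psi_{ij}$. Let $\hat J^t_i$ minimize
$$n\sum_{j\notin J}(\hat\beta^t_{ij})^2+10\,w_{N_i}(|J|)$$
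over index sets $J$, with ties broken by a fixed rule. A minimizer keeps the coefficients of largest modulus, so this is hard thresholding with a data-driven threshold. Put $\hat u_t=\sum_{i\le i_1}\sum_{j\in\hat J^t_i}\hat\beta^t_{ij}\psi_{ij}$.

*Step 2.* Put $\tilde g=n^{-1/2}\sum_{t\in\mathcal T}\Phi(\hat u_t)$.

*Step 3.* Split $\{1,\dots,n\}$ into fixed sets $G_1,G_2,G_3$, each of size at least $n/4$, and define
$$\hat c_l=\frac1{|G_l|}\sum_{m\in G_l}\Big(Y_m-n\int_{I_m}\tilde g\Big),\qquad\hat g=\tilde g+\operatorname{med}(\hat c_1,\hat c_2,\hat c_3).\tag{2.2}$$

The monotone transformation in Step 1 bounds the noise and preserves (1.2), but it replaces $g$ by an unknown function of $g-t$. Summing over $t$ undoes this distortion up to an additive constant, which Step 3 estimates.

The penalty is of the type used by Birgé and Massart (2001). Step 3 is a median of means; see Devroye et al. (2016). The separate treatment of an additive constant has precedents in Kulik and Raimondo (2009) and Wang et al. (2021).

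For the exact constants, let $s>1/2$ and $e_k(x)=e^{2\pi\mathrm ikx}$. We use the periodic Sobolev ball, which corresponds to $p=q=2$:
$$W^s(M)=\Big\{g=\sum_{k\in\mathbb Z}\theta_ke_k\text{ real}:\ \sum_k(1\vee|k|)^{2s}|\theta_k|^2\le M^2\Big\}.$$
Pinsker's asymptotic minimax risk for i.i.d. $N(0,\sigma^2)$ noise is
$$\mathcal P_n=\big((2s+1)M^2\big)^{1/(2s+1)}\Big(\frac{2s\sigma^2}{(s+1)n}\Big)^{2s/(2s+1)}.$$
Finally, define
$$\lambda(u)=(1-|u|^s)^+,\qquad F_s(t)=\int_{-1}^1\lambda(u)^2\cos(tu)\,du,\qquad\kappa_s=1-\frac{\inf_tF_s(t)}{F_s(0)}.\tag{2.3}$$
Here $F_s(0)=4s^2/((s+1)(2s+1))$. Since $F_s$ vanishes at infinity, $\kappa_s\ge1$.

### 2.2. Main theorems

**Theorem 2.1.** *Let $1\le p,q\le\infty$, $1/p<s<r$, $1<\gamma\le2$, $M,\sigma>0$ and $K\ge1$. Write $B=B^s_{p,q}(M)$ and $\mathcal E=\mathcal E_n(\gamma,\sigma,K)$. For all sufficiently large $n$, the estimator (2.2) satisfies*
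$$c\big(\rho_n+n^{-2(\gamma-1)/\gamma}\big)\le\inf_{\check g}R_n(\check g;B,\mathcal E)\le R_n(\hat g;B,\mathcal E)\le C\big(\rho_n+n^{-2(\gamma-1)/\gamma}\big).$$
*The lower bound already holds for the i.i.d. laws in $\mathcal E$.*

**Remark 2.1.** The estimator uses none of $s,p,q,M,\gamma,\sigma,K$. The rate $\rho_n$ is attainable over $\mathcal E$, or over its NSD members, if and only if
$$\gamma\ge\frac{2s+1}{s+1}.$$
The case $\gamma=2$, $K=1$ covers the hypotheses of both rate theorems of Yu et al. (2019).

**Theorem 2.2.** *For all $s>1/2$ and $M,\sigma>0$,*
$$\lim_{n\to\infty}\mathcal P_n^{-1}\inf_{\check g}R_n\big(\check g;W^s(M),\mathcal N_n(\sigma)\big)=\kappa_s^{2s/(2s+1)}.$$
*There is $s_*\in[3/2,8/5)$ such that $\kappa_s=1$ for $s\le s_*$ and $\kappa_s>1$ for $s>s_*$.*

**Theorem 2.3.** *Let $s>1/2$ and $D_s=(s+1)(2s)^{-2s/(2s+1)}$. Suppose that estimators $\check g_n$ satisfy*
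$$E\|\check g_n\|_2^2=o(\rho_n)\quad\text{when $g=0$ and the noise is i.i.d. }N(0,\sigma^2).\tag{2.4}$$
*Then, for every $M>0$,*
$$\liminf_{n\to\infty}\mathcal P_n^{-1}R_n\big(\check g_n;W^s(M),\mathcal N_n(\sigma)\big)\ge\max\big\{D_s,\ \kappa_s^{2s/(2s+1)}\big\}>1 .$$

**Remark 2.2.** Condition (2.4) holds for any estimator that is rate optimal on one ball of smoothness greater than $s$. It also holds for any estimator that is asymptotically minimax on $W^s(M)$ for every $M$, as one sees by letting $M\downarrow0$. Thus, for $s\le s_*$, adaptation to the rate is possible but adaptation to the exact constant is not. We do not determine the best adaptive constant.

**Remark 2.3.** Negative correlation can increase the variance of a sum whose weights have both signs. For example, $\varepsilon_2=-\varepsilon_1$ gives $\operatorname{Var}(\varepsilon_1-\varepsilon_2)=4\operatorname{Var}(\varepsilon_1)$. This effect produces $\kappa_s>1$, through noise laws whose correlation length grows with $n$. It also shows that the variance bound in Lemma 4.2 of Yu et al. (2019) fails for such weights. No lemma of that paper is used below.

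## 3. Numerical study

The values in this section come from closed formulas, not from simulation. Lemma 4.7 gives $\kappa_s=1$ for $s\le3/2$. For $s=2$,
$$F_2(t)/F_2(0)=15t^{-5}\{(3-t^2)\sin t-3t\cos t\},$$
whose minimum is about $-0.041$, attained near $t=6.99$. As $s\to\infty$, $F_s(t)/F_s(0)$ tends uniformly to $t^{-1}\sin t$.

| $s$ | $1$ | $3/2$ | $2$ | $\to\infty$ |
|---|---|---|---|---|
| $\kappa_s$ | 1 | 1 | 1.041 | 1.217 |
| Limit in Theorem 2.2 | 1 | 1 | 1.033 | 1.217 |
| Lower bound in Theorem 2.3 | 1.260 | 1.097 | 1.033 | 1.217 |

## 4. Some lemmas

For $\xi\in\mathbb R^N$, let $\xi_J$ be its restriction to $J$ and $|\xi|$ its Euclidean norm. Put
$$\Delta(\xi)=\max_{J\subset\{1,\dots,N\}}\{|\xi_J|^2-4w_N(|J|)\}\ge0 .$$

**Lemma 4.1.** *Let $\varepsilon$ satisfy (1.2), let $f_m:\mathbb R\to[0,1]$ be nondecreasing, and put $\eta_m=f_m(\varepsilon_m)-Ef_m(\varepsilon_m)$. For a fixed level $i$, let $\xi_j=\sqrt n\sum_m\eta_m\int_{I_m}\psi_{ij}$. Then $Ee^{\Delta(\xi)/2}\le3K$.*

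**Proof.** Let $N=N_i$ and $z\in\mathbb R^N$. Then $\langle z,\xi\rangle=\sum_ma_m\eta_m$, where $a_m=\sqrt n\int_{I_m}\sum_jz_j\psi_{ij}$ and $\sum_m a_m^2\le|z|^2$. The Cauchy–Schwarz inequality, (1.2) and Hoeffding's bound $Ee^{a\eta_m}\le e^{a^2/8}$ give
$$Ee^{\langle z,\xi\rangle}\le\Big(Ee^{2\sum a_m^+\eta_m}\;Ee^{-2\sum a_m^-\eta_m}\Big)^{1/2}\le Ke^{|z|^2/4}.$$
Integrating over a standard normal $z$ supported on $J$ yields $Ee^{|\xi_J|^2/2}\le K2^{|J|/2}$. Since $\binom Nd\le e^{w_N(d)}$ and $w_N(d)\ge d$,
$$Ee^{\Delta/2}\le K\sum_{d=0}^N\binom Nd2^{d/2}e^{-2w_N(d)}\le K\sum_{d\ge0}(\sqrt2/e)^d\le3K.\qquad\square$$

**Lemma 4.2.** *Let $y=\theta+\xi\in\mathbb R^N$ and $\Delta=\Delta(\xi)$. Let $\hat J$ minimize $|y_{J^c}|^2+10w_N(|J|)$, and put $\hat\theta_j=y_jI(j\in\hat J)$. Then, for every $J$,*
$$|\hat\theta-\theta|^2\le5|\theta_{J^c}|^2+28w_N(|J|)+7\Delta,\qquad\max_j|\hat\theta_j-\theta_j|\le6\sqrt{\log(eN)+\Delta}.$$

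**Proof.** Write $w=w_N(|J|)$ and $\hat w=w_N(|\hat J|)$. By minimality,
$$|y_{J\setminus\hat J}|^2+10\hat w\le|y_{\hat J\setminus J}|^2+10w\le2|\theta_{J^c}|^2+8\hat w+2\Delta+10w .$$
On the other hand,
$$|\hat\theta-\theta|^2\le|\xi_{\hat J}|^2+|\theta_{J^c}|^2+2|y_{J\setminus\hat J}|^2+2|\xi_J|^2\le2\big(|y_{J\setminus\hat J}|^2+2\hat w\big)+|\theta_{J^c}|^2+8w+3\Delta .$$
These two displays give the first claim.

If $j\notin\hat J$, comparison with $\hat J\cup\{j\}$ and concavity give $y_j^2\le10w_N(1)$. Also $\xi_j^2\le4w_N(1)+\Delta$ for every $j$. The second claim follows. $\square$

**Lemma 4.3.** *Let $1/p<s<r$, and let $\Pi$ be the orthogonal projection onto the levels $i\le i_1$. The following hold uniformly in $u=\sum b_{ij}\psi_{ij}\in B^s_{p,\infty}(M')$.*

*(a) $\|\bar u-u\|_2^2+\|\Pi\bar u-u\|_2^2\le C\rho_n$, and $\|\Pi\bar u-u\|_\infty\to0$.*

*(b) There are sets $J_i$ with $\sum_i\big(\sum_{j\notin J_i}b_{ij}^2+n^{-1}w_{N_i}(|J_i|)\big)\le C\rho_n$.*

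**Proof.** Put $p_0=\min(p,2)$, $p_1=\max(p,2)$ and $s'=s+1/2-1/p_0$. Then $s'>1/p_1$ and $\min(s',1)>s/(2s+1)$. Comparing sequence norms gives
$$\|b_i\|_{p_0}\le C2^{-is'},\qquad\|b_i\|_{p_1}\le C2^{-i(s'+1/2-1/p_1)}.$$

(a) Let $u_i=\sum_jb_{ij}\psi_{ij}$, so that $\|u_i\|_{p_1}\le C2^{-is'}$ by (2.1). For $2^i\le n$,
$$\|\bar u_i-u_i\|_{p_1}\le n^{-1}\|u_i'\|_{p_1}\le Cn^{-1}2^{i(1-s')}.$$
For $2^i>n$, each support contains a bounded number of design points, so
$$\|\bar u_i\|_{p_1}\le Cn^{-1/p_1}2^{i/2}\|b_i\|_{p_1}\le Cn^{-1/p_1}2^{-i(s'-1/p_1)}.$$
Summing over $i$ gives $\|\bar u-u\|_2\le Cn^{-\min(s',1)}\log n$. Together with $\|\Pi u-u\|_2\le C2^{-i_1s'}$, this proves the $L^2$ bounds.

The operator norm of $\Pi$ on $L^\infty$ is $O(\log n)$ by (2.1). Both $\|\bar u-u\|_\infty$ and $\|\Pi u-u\|_\infty\le C2^{-i_1(s-1/p)}$ decay polynomially in $n$. This proves the uniform convergence.

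(b) Choose $i_*\ge i_0$ with $2^{i_*}\asymp n^{1/(2s+1)}$. For $i\le i_*$ keep all indices, at total cost $O(2^{i_*}/n)$. For $i=i_*+l$ with $l\ge1$, keep the $d_l=\lfloor2^{i_*}l^{-3}\rfloor$ coefficients of largest modulus. Then
$$\sum_l w_{N_i}(d_l)\le2^{i_*}\sum_ll^{-3}\log(e2^ll^3)\le C2^{i_*}.$$
Each omitted coefficient has modulus at most $(d_l+1)^{-1/p_0}\|b_i\|_{p_0}$. Hence
$$\sum_{j\notin J_i}b_{ij}^2\le(d_l+1)^{1-2/p_0}\|b_i\|_{p_0}^2\le C2^{-2i_*s}\,l^32^{-2ls'},$$
and the sum over $l$ is $O(\rho_n)$. $\square$

We need the following composition theorem (Runst and Sickel, 1996, Section 5.3.4; Bahouri et al., 2011, Theorem 2.87). Let $s>0$, $1\le p\le\infty$, and let $f\in C^\infty(\mathbb R)$ satisfy $f(0)=0$. Then
$$\|f\circ g\|_{B^s_{p,\infty}(\mathbb R)}\le C\|g\|_{B^s_{p,\infty}(\mathbb R)}\quad\text{whenever }\|g\|_\infty\le M_0,\tag{4.1}$$
where $C$ depends only on $s,p,M_0$ and bounds for finitely many derivatives of $f$.

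**Lemma 4.4.** *In the setting of Theorem 2.1, put $H(y)=Eh(y+\varepsilon_1)$ and $u_t(x)=H(g(x)-t)$. There are constants $M'$ and $A$ with the following properties.*

*(a) $u_t\in B^s_{p,\infty}(M')$ for every $t$.*

*(b) $u_t\le1/6$ for $t\ge A$, and $u_t\ge5/6$ for $t\le-A$.*

*(c) For large $n$ there is a nonrandom number $c_n$, depending on $H$, such that*
$$\Big\|n^{-1/2}\sum_{t\in\mathcal T}\Phi(u_t)-g-c_n\Big\|_\infty\le n^{-1/2}.$$

**Proof.** (a) We have $\|H^{(k)}\|_\infty\le\|h^{(k)}\|_\infty$ for all $k$ and every noise law. Extend $g$ to $\mathbb R$ by a bounded extension operator and apply (4.1) to $f=H(\cdot-t)-H(-t)$. Then restrict to $[0,1]$ and add the constant $H(-t)\in[0,1]$.

(b) Let $b=12\sigma+3$. Since $P(|\varepsilon_1|>12\sigma)\le1/12$ and $h(-3)=1-h(3)<1/12$, we have $H(-b)\le1/6$ and $H(b)\ge5/6$. Take $A=b+M_0$, where $M_0$ bounds $\|g\|_\infty$ on the ball.

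(c) The function $\Psi=\Phi\circ H$ is nondecreasing, vanishes on $(-\infty,-b]$, and equals $1$ on $[b,\infty)$. Let $L=\max\mathcal T$, which is at least $A$ for large $n$. For $|y|\le M_0$,
$$\int_{-L}^L\Psi(y-t)\,dt=y+c_n,\qquad c_n=L-b+\int_{-b}^b\Psi .$$
By monotonicity, this integral differs from $n^{-1/2}\sum_{t\in\mathcal T}\Psi(y-t)$ by at most $n^{-1/2}$. $\square$

**Lemma 4.5.** *For noise in $\mathcal E_n(\gamma,\sigma,K)$, let $S_l=\sum_{m\in G_l}\varepsilon_m$. Then*
$$E\big(\operatorname{med}_l\,S_l/|G_l|\big)^2\le CK\sigma^2n^{-2(\gamma-1)/\gamma}.$$

**Proof.** Put $T=\sigma n^{1/\gamma}$. Since $x^+\le Te^{x/T}$,
$$S_l^+\le U_l:=\sum_{m\in G_l}(\varepsilon_m-T)^++T\prod_{m\in G_l}e^{\min(\varepsilon_m/T,1)}.$$
For $l\ne l'$, the product $U_lU_{l'}$ expands into a sum of products of nonnegative nondecreasing functions of distinct coordinates. By (1.2), $EU_lU_{l'}\le K\,E^*U_l\,E^*U_{l'}$, where $E^*$ refers to independent coordinates.

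We have $E(\varepsilon_1-T)^+\le\sigma^\gamma T^{1-\gamma}=T/n$. The inequality $e^{\min(y,1)}\le1+y+|y|^\gamma$ gives $Ee^{\min(\varepsilon_1/T,1)}\le1+1/n$. Hence $E^*U_l\le4T$ and $ES_l^+S_{l'}^+\le16KT^2$. The same argument applies to $-\varepsilon$. It remains to use $|G_l|\ge n/4$ and
$$\operatorname{med}(z_1,z_2,z_3)^2\le\sum_{l<l'}(z_l^+z_{l'}^++z_l^-z_{l'}^-).\qquad\square$$

By the *Gaussian prior with variances* $\tau_k=\tau_{-k}$ we mean the law of a trigonometric polynomial $g=\sum\theta_ke_k$, independent of the noise, with $\theta_{-k}=\overline{\theta_k}$ and $E|\theta_k|^2=\tau_k$. The $\theta_k$, $k\ge0$, are independent centred Gaussian variables, real for $k=0$ and circularly symmetric complex for $k>0$. We write $\mathbf E$ for expectation over both the prior and the noise.

**Lemma 4.6.** *Suppose that $\limsup_n\sum_k(1\vee|k|)^{2s}\tau_k<M^2$ and $\max_k(1\vee|k|)^{2s}\tau_k=O(n^{-a})$ for some $a>0$. Let $\check g^\circ$ be the projection of an estimator $\check g$ onto $\{f:\|f\|_2\le M\}$. Then, uniformly in $\check g$ and the noise law,*
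$$\sup_{g\in W^s(M)}E\|\check g-g\|_2^2\ge\mathbf E\|\check g^\circ-g\|_2^2-o(n^{-1}).$$

**Proof.** The variable $Q=\sum(1\vee|k|)^{2s}|\theta_k|^2$ has the form $\sum c_l\zeta_l^2$, with independent standard normal $\zeta_l$ and $\max c_l=O(n^{-a})$. For $z=n^{a/2}$ and large $n$,
$$\log Ee^{z(Q-EQ)}\le2z^2\sum c_l^2=O(1).$$
Thus $P(Q>M^2)\le C\exp(-cn^{a/2})$.

On $\{Q\le M^2\}$ we have $g\in W^s(M)$ and $\|\check g^\circ-g\|_2\le\|\check g-g\|_2$. On the complement, use $\|\check g^\circ-g\|_2^2\le2M^2+2Q$, $EQ^2=O(1)$ and the Cauchy–Schwarz inequality. $\square$

The sign of $F_s$ is a case of a problem of Kuttner (1944); see Gneiting et al. (2001). We claim no novelty for the next lemma and include a proof for completeness.

**Lemma 4.7.** *The set $\{s>0:F_s\ge0\text{ on }\mathbb R\}$ equals $(0,s_*]$ for some $s_*\in[3/2,8/5)$.*

**Proof.** The set is closed in $(0,\infty)$ by continuity. Let $0<a<b$, $\alpha=a/b$ and $f(x)=(1-x^\alpha)^2$. On $(0,1]$,
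$$-f'''(x)=2\alpha(1-\alpha)x^{\alpha-3}\{2-\alpha+(4\alpha-2)x^\alpha\}\ge0 .$$
Taylor's formula gives $f(x)=\alpha^2(1-x)^2-\frac12\int_x^1(y-x)^2f'''(y)\,dy$. Substituting $x=|u|^b$ and taking cosine transforms, we get
$$F_a(t)=\alpha^2F_b(t)-\frac12\int_0^1y^{2+1/b}F_b(y^{1/b}t)f'''(y)\,dy .$$
So $F_b\ge0$ implies $F_a\ge0$, and it suffices to examine $s=3/2$ and $s=8/5$.

Let $\Lambda(z)=(1-z^s)^2$ and $t>0$. Cauchy's theorem for $\Lambda(z)e^{\mathrm itz}$ on the half-strip above $[0,1]$ gives
$$\frac{F_s(t)}2=\frac{2\Gamma(s+1)\sin(\pi s/2)}{t^{s+1}}-\frac{\Gamma(2s+1)\sin(\pi s)}{t^{2s+1}}+\operatorname{Re}\Big(-\mathrm ie^{\mathrm it}\int_0^\infty\Lambda(1+\mathrm iy)e^{-ty}dy\Big).$$

*Case $s=3/2$.* Here $|\Lambda(1+\mathrm iy)|\le\frac94y\int_0^y(1+x^2)^{1/2}dx\le\frac94(y^2+y^4/6)$. Therefore
$$t^3F_s(t)/2\ge1.87\sqrt t+6/t-4.5-9/t^2 .$$
The right side is positive at $t=4$ and increasing on $[4,\infty)$. For $0\le t\le4$, the bound $\cos x\ge1-x^2/2$ gives $F_s(t)/2\ge9/20-t^2/36>0$.

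*Case $s=8/5$.* On the line $\operatorname{Re}z=1$ we have $|\Lambda^{(4)}|<3$. Since $\Lambda'''(1)$ is real, Taylor's formula gives $\operatorname{Re}\Lambda(1+\mathrm iy)\le-s^2y^2+y^4/8$. At $t=5\pi/2$ we have $-\mathrm ie^{\mathrm it}=1$, and so
$$t^3F_s(t)/2\le1.681\,t^{2/5}+7.38\,t^{-6/5}-5.12+3t^{-2}<-0.5 .\qquad\square$$

## 5. Proof of the theorems

**Proof of Theorem 2.1.** *Upper bound.* Since $Eh(Y_m-t)=u_t(x_m)$, we can write
$$\sqrt n\,\hat\beta^t_{ij}=\sqrt n\,\langle\bar u_t,\psi_{ij}\rangle+\xi^t_{ij}.$$
Lemma 4.1 applies to $\Delta^t_i=\Delta((\xi^t_{ij})_j)$, with $f_m(x)=h(g(x_m)+x-t)$. In particular, $E\Delta^t_i\le2\log(3K)$.

By Lemma 4.4(a), Lemma 4.3 applies to every $u_t$. Using its sets $J_i$ in Lemma 4.2 gives
$$E\|\hat u_t-\Pi\bar u_t\|_2^2\le C\big(\rho_n+\|\bar u_t-u_t\|_2^2+n^{-1}\log n\big).$$
Lemma 4.3(a) now yields
$$\max_{t\in\mathcal T}E\|\hat u_t-u_t\|_2^2\le C\rho_n.\tag{5.1}$$

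To avoid a logarithmic loss in the sum over $t$, we show that only a bounded range of $t$ contributes. Let $\Omega_0$ be the event that $\Delta^t_i\le\log^2n$ for all $t\in\mathcal T$ and $i\le i_1$. By Lemma 4.1,
$$P(\Omega_0^c)\le C\sqrt n\,(\log n)^2e^{-(\log n)^2/2}=O(n^{-2}).$$
On $\Omega_0$, Lemma 4.2 and (2.1) give
$$\|\hat u_t-\Pi\bar u_t\|_\infty\le C2^{i_1/2}n^{-1/2}\log n\le C(\log n)^{-1/2}.$$
With Lemma 4.3(a), this shows that $\max_t\|\hat u_t-u_t\|_\infty\le1/6$ on $\Omega_0$ for large $n$. By Lemma 4.4(b), on this event $\Phi(\hat u_t)=\Phi(u_t)$ whenever $|t|\ge A$.

At most $2A\sqrt n+1$ points of $\mathcal T$ remain, and $\Phi$ is $3$-Lipschitz. Minkowski's inequality and (5.1) therefore give
$$E\Big[I(\Omega_0)\,\Big\|\tilde g-n^{-1/2}\sum_{t\in\mathcal T}\Phi(u_t)\Big\|_2^2\Big]\le C\rho_n .$$
Off $\Omega_0$, the norm inside is at most $n^{-1/2}|\mathcal T|\le3\log n$. By Lemma 4.4(c),
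$$E\|\tilde g-g-c_n\|_2^2\le C\rho_n.\tag{5.2}$$

Finally, (2.2) gives
$$\big|\hat c_l+c_n-S_l/|G_l|\big|\le4\|\bar g+c_n-\tilde g\|_2,\qquad l=1,2,3.$$
The median is $1$-Lipschitz for the maximum norm, and $\hat g-g=(\tilde g-g-c_n)+\operatorname{med}_l(\hat c_l+c_n)$. Hence
$$\|\hat g-g\|_2\le5\|\tilde g-g-c_n\|_2+4\|\bar g-g\|_2+\big|\operatorname{med}_l\,S_l/|G_l|\big| .$$
The upper bound follows from (5.2) and Lemmas 4.3(a) and 4.5.

*Lower bound.* First take i.i.d. $N(0,\sigma^2)$ noise, whose law lies in $\mathcal E$, and a level $i$ with $2^i\asymp n^{1/(2s+1)}$. The functions
$$g_\omega=M2^{-i(s+1/2)}\sum_j\omega_j\psi_{ij},\qquad\omega\in\{0,1\}^{2^i},$$
belong to $B$. By (2.1), changing one coordinate of $\omega$ produces Kullback–Leibler divergence at most $Cn2^{-i(2s+1)}\le C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then bounds the minimax expected Hamming error below by $c2^i$. The minimax risk is thus at least $c2^{-2is}\asymp\rho_n$.

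For the second term we use the standard two-point construction for a heavy-tailed mean (cf. Devroye et al., 2016). Let $a=\sigma n^{1/\gamma-1}/2$. Compare the model $g=0$, $\varepsilon=0$ with the model $g\equiv a$, $\varepsilon_m=a(nB_m-1)$, where the $B_m$ are i.i.d. Bernoulli$(1/n)$. The latter noise is centred and satisfies $E|\varepsilon_1|^\gamma\le2a^\gamma n^{\gamma-1}\le\sigma^\gamma$. Both functions lie in $B$ for large $n$.

All observations vanish with probability $1$ in the first model and with probability at least $1/4$ in the second. So one of the two risks is at least $a^2/16$. $\square$

**Proof of Theorem 2.2.** The assertion about $s_*$ is Lemma 4.7. Put
$$v=\kappa_sF_s(0)=F_s(0)-\inf F_s,\qquad N_*=\Big(\frac{2sM^2n}{v\sigma^2}\Big)^{1/(2s+1)}.$$
Direct calculation gives
$$M^2N_*^{-2s}+\frac{v\sigma^2N_*}n=\Big(1+\frac1{2s}\Big)\frac{v\sigma^2N_*}n=\kappa_s^{2s/(2s+1)}\mathcal P_n.\tag{5.3}$$
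Write $\tilde Y_k=n^{-1}\sum_mY_me_{-k}(x_m)$, and define $\tilde\varepsilon_k$ in the same way.

*Upper bound.* Take $N=N_*$ and $\check g=\sum_k\lambda(k/N)\tilde Y_ke_k$. We have $E\tilde Y_k-\theta_k=\sum_{l\ne0}\theta_{k+ln}$. Since $s>1/2$, the Cauchy–Schwarz inequality gives
$$\sum_{|k|<n/2}|E\tilde Y_k-\theta_k|^2\le CM^2n^{-2s}.$$
As $|1-\lambda(u)|\le|u|^s$, the bias satisfies
$$\|E\check g-g\|_2\le MN^{-s}+CMn^{-s}.\tag{5.4}$$

The integrated variance is
$$n^{-2}\sum_{m,m'}\operatorname{Cov}(\varepsilon_m,\varepsilon_{m'})V(x_m-x_{m'}),\qquad V(x)=\sum_k\lambda(k/N)^2\cos(2\pi kx).$$
Bounding the error of a Riemann sum by the total variation of the integrand gives
$$|V(x)-NF_s(2\pi Nx)|\le2+4\pi N|x| .$$
Also, $V$ is a convex combination of Dirichlet kernels, so $|V(x)|\le1/(2|x|)$ for $0<|x|\le1/2$. Use the first estimate for $|x|\le N^{-1/2}$ and the second otherwise. With $b=-N\inf F_s+C\sqrt N\ge0$, we obtain $V+b\ge0$ everywhere and $V(0)+b=Nv+O(\sqrt N)$.

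Replacing $V$ by $V+b$ increases the double sum by $b\operatorname{Var}(\sum_m\varepsilon_m)\ge0$. After this replacement every off-diagonal term is nonpositive. The integrated variance is therefore at most
$$\frac{\sigma^2}n\big(V(0)+b\big)=\frac{v\sigma^2N}n(1+o(1)).$$
Together with (5.3) and (5.4), this proves the upper bound.

*Lower bound.* Fix $\delta\in(0,1)$ and let $N=(1-\delta)N_*$. If $\kappa_s=1$, take i.i.d. $N(0,\sigma^2)$ noise and put $S(u)=1$ and $S_k=1$.

If $\kappa_s>1$, then $F_s$ attains its minimum at some $t_s>0$. In this case let $d=\lfloor t_sn/(2\pi N)\rfloor$ and
$$\varepsilon_m=\sigma(\zeta_m-\zeta_{m+d})/\sqrt2,\qquad S(u)=1-\cos(t_su),\qquad S_k=1-\cos(2\pi kd/n),$$
where $\zeta_1,\dots,\zeta_n$ are i.i.d. standard normal and indices are taken modulo $n$. For large $n$ we have $1\le d<n/2$. The noise is then Gaussian with variance $\sigma^2$ and nonpositive off-diagonal covariances, so its law lies in $\mathcal N_n(\sigma)$.

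In both cases the variables $\tilde\varepsilon_k$, $0\le k\le n/2$, are independent and Gaussian with $E|\tilde\varepsilon_k|^2=\sigma^2S_k/n$. They are circularly symmetric for $0<k<n/2$. Moreover, $S_k=S(k/N)+o(1)$ uniformly in $|k|\le N$, and $\int\lambda^2S=v$.

We also have $\int u\lambda^2S'=0$. This is trivial in the first case, and in the second the integral equals $-t_sF_s'(t_s)$. Since $u\lambda'=-s(1-\lambda)$ on $(-1,1)$, integrating $(u\lambda^2S)'$ over this interval gives
$$\int\lambda(1-\lambda)S=\frac v{2s}.\tag{5.5}$$

Use the Gaussian prior with $\tau_k=n^{-1}\sigma^2S_k(|N/k|^s-1)$ for $1\le|k|\le N$, and $\tau_k=0$ otherwise. By (5.5),
$$\sum_k|k|^{2s}\tau_k\sim\frac{\sigma^2N^{2s+1}}n\cdot\frac v{2s}=(1-\delta)^{2s+1}M^2.$$
Each term of this sum is $O(1/N)$, so Lemma 4.6 applies.

The data are equivalent to $\tilde Y_k=\theta_k+\tilde\varepsilon_k$, $0\le k\le n/2$. The Bayes risk is the sum of the posterior variances, namely
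$$\frac{\sigma^2}n\sum_{1\le|k|\le N}S_k\lambda(k/N)\sim\frac{\sigma^2N}n\int\lambda S=(1-\delta)\kappa_s^{2s/(2s+1)}\mathcal P_n,$$
where we used (5.5) and (5.3). Apply Lemma 4.6 and let $\delta\downarrow0$. $\square$

**Proof of Theorem 2.3.** It is well known that a smooth signal can be confused with correlation in the errors (Opsomer et al., 2001). We construct an exact instance of this within $\mathcal N_n(\sigma)$.

Fix $\delta\in(0,1)$ and put
$$N=\Big\lfloor(1-\delta)\big((s+1)(2s+1)M^2n/\sigma^2\big)^{1/(2s+1)}\Big\rfloor,\qquad\tau_k=\frac{\sigma^2}n(1-|k|/N)^+ .$$
Since $\int_{-1}^1|u|^{2s}(1-|u|)\,du=1/((s+1)(2s+1))$, we have
$$\sum_k(1\vee|k|)^{2s}\tau_k\to(1-\delta)^{2s+1}M^2.$$
Each term is $O(1/N)$, so Lemma 4.6 applies to the Gaussian prior with these variances.

Under this prior, $(g(x_m))_m$ has covariance matrix $\Sigma$ with entries $\sum_k\tau_ke_k(x_m-x_{m'})$. These entries are nonnegative, being positive multiples of values of the Fejér kernel. For $N<n/2$, the eigenvalues of the circulant matrix $\Sigma$ are the numbers $n\tau_k\in[0,\sigma^2]$.

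It follows that $\sigma^2I-\Sigma$ is a covariance matrix with nonpositive off-diagonal entries and constant diagonal at most $\sigma^2$. Hence $N(0,\sigma^2I-\Sigma)\in\mathcal N_n(\sigma)$.

With this noise, the marginal law of $Y$ is exactly $N(0,\sigma^2I)$. Condition (2.4) therefore gives $\mathbf E\|\check g_n^\circ\|_2^2=o(\rho_n)$. On the other hand,
$$\mathbf E\|g\|_2^2=\sum_k\tau_k=\sigma^2N/n\sim(1-\delta)D_s\mathcal P_n .$$
By the triangle inequality, $\mathbf E\|\check g_n^\circ-g\|_2^2\ge(1-\delta-o(1))D_s\mathcal P_n$. Lemma 4.6 and $\delta\downarrow0$ give the lower bound $D_s$. The lower bound $\kappa_s^{2s/(2s+1)}$ comes from Theorem 2.2.

It remains to check that the maximum exceeds $1$. For $s\ge8/5$ we have $\kappa_s>1$. For $1/2<s<8/5$, put $x=2s$. The function $x^{4/5}-x/2$ increases on $[1,16/5]$ and is below $0.94$ at the right endpoint. Thus $x^{x/(x+1)}\le x^{4/5}<1+x/2$, which is the inequality $D_s>1$. $\square$
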